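\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\oM}{\overline{\mathrm{M}}}
\newcommand{\op}{\mathrm{p}}
\newcommand{\od}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vol}{vol}

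\title{Convergence of Lasserre's hierarchy without uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre's hierarchy approximates the generalized moment problem (GMP) by semidefinite programs. Tacchi proved that its optimal pseudo-moments converge, with no duality gap, when the relaxations have uniformly bounded mass and the GMP has a unique solution. We remove the first hypothesis and determine what converges when the second fails. Optimal pseudo-moments may then oscillate however they are selected, but the central path behaves better. If some feasible measure has positive density, then its cost, its absolutely continuous part and its dual slack converge along the whole hierarchy, to limits described by an entropy principle. This holds for countably many constraints and for supports of any dimension. Examples show that the density hypothesis cannot be dropped and that the singular part need not converge. For two classes of polynomial optimization problems, with possibly infinitely many minimizers, all pseudo-moments converge to those of a distinguished optimal measure.

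\begin{center}\textbf{Keywords}\end{center}
Generalized moment problem; Lasserre hierarchy; strong duality; central path; Christoffel function.
\end{abstract}

\section{Introduction}

Fix the following data:
\begin{itemize}
\item nonempty compact sets $K_i\subset\R^{n_i}$, $1\le i\le N$;
\item real numbers $a_\alpha$ and $b_\beta$, with $\alpha$ in a countable set and $\beta$ in a finite set;
\item polynomial vectors $c,\varphi_\alpha,\psi_\beta\in\R[x_1]\times\dots\times\R[x_N]$, where $x_i\in\R^{n_i}$.
\end{itemize}
For a vector $\mu$ of nonnegative measures $\mu_i$ on $K_i$, write $\int c\cdot d\mu=\sum_i\int c_i\,d\mu_i$. The generalized moment problem (GMP) and its dual are
\begin{align}
\op^\star&:=\sup\Big\{\int c\cdot d\mu\ :\ \int\varphi_\alpha\cdot d\mu=a_\alpha,\ \int\psi_\beta\cdot d\mu\le b_\beta\ \text{ for all }\alpha,\beta\Big\},\label{gmp}\\
\od^\star&:=\inf\Big\{\gamma\cdot a+y\cdot b\ :\ y\ge0,\ h_i\ge0\text{ on }K_i\text{ for all }i\Big\},\label{dual}
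\end{align}
where $\gamma$ is finitely supported and $h:=\sum\gamma_\alpha\varphi_\alpha+\sum y_\beta\psi_\beta-c$ is the \emph{slack}. Let $\cF$ and $\cS$ be the feasible and optimal sets of \eqref{gmp}.

\begin{ex}[Problems with several solutions]
The polynomial optimization problem (POP) $f^\star=\min_Kf$ is the case $N=1$, $c=-f$, with the single constraint $\int1\,d\mu=1$. Every probability measure on the set of minimizers is optimal. Optimal transport and optimization over invariant measures have infinitely many constraints, and they too can have many solutions.
\end{ex}

Tacchi \cite[Theorem 4]{T} extended to \eqref{gmp} two results on the POP: strong duality in the hierarchy \cite{JH} and convergence of its optimizers \cite[Theorem 5.6]{Lbook}. He assumes a ball constraint, a uniform bound on the mass of all feasible pseudo-moment sequences, and that $\cS$ is a single point. Without uniqueness, he obtains a convergent subsequence \cite[Corollary 8]{T} and asks how to recover convergence of the whole sequence.

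Later work gives convergence rates \cite{STL,GM} and conditions for dual attainment \cite{HMS}. The convergence theorem for optimizers in \cite[Theorem 2.13]{GM} still requires a bounded feasible set and a unique solution.

Our aim is to work without these two hypotheses. We keep only the ball constraint.

\begin{asm}[Ball constraints]\label{a:ball}
$K_i=\{x: g_{i,j}(x)\ge0,\ 1\le j\le m_i\}$, where the $g_{i,j}$ are nonzero polynomials, $g_{i,1}=1$ and $g_{i,m_i}=1-|x|^2$.
\end{asm}

\section{Notations and theorem statements}

We drop the index $i$ when a definition concerns one measure. Let $\R_d[x]$ be the space of polynomials of degree at most $d$, and put $d_j=\lceil\deg g_j/2\rceil$. Let $\Sigma(g)$ be the set of all $\sum\sigma_jg_j$ with sums of squares (SOS) $\sigma_j$. Its subset $\Sigma_d(g)$ is obtained by requiring $\deg\sigma_j\le2(d-d_j)$.

\begin{dfn}[The hierarchy]
A vector $z=(z_{\mathbf k})_{|\mathbf k|\le2d}$ defines the functional $\mL_z:x^{\mathbf k}\mapsto z_{\mathbf k}$. The localizing matrix $\mM_j(z)$ represents the form $p\mapsto\mL_z(g_jp^2)$ on $\R_{d-d_j}[x]$. The \emph{relaxation of order $d$} replaces each $\mu_i$ in \eqref{gmp} by a vector $z_i$ with positive semidefinite localizing matrices, and keeps the constraints of degree at most $2d$. Its value is $\op^d$. Its dual, the \emph{SOS strengthening}, is \eqref{dual} with the same constraints and with $h_i\in\Sigma_d(g_i)$. Its value is $\od^d$.
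\end{dfn}

We write $\mL_z(c)=\sum_i\mL_{z_i}(c_i)$, and call $|z|=\sum_iz_{i,0}$ the mass of $z$. A sequence $(z^d)$ \emph{converges to $\mu$} if each coordinate tends to the corresponding moment of $\mu$. The matrix inequalities imply $|z_{\mathbf k}|\le z_0$ \cite[Lemma 5]{T}. By Putinar's theorem \cite{P}, a sequence of bounded mass that satisfies them therefore has a subsequence converging to a vector of measures on the $K_i$.

\begin{asm}[Bounded solution set]\label{a:sol}
$\cS$ is nonempty and its elements have bounded mass.
\end{asm}

This follows from Tacchi's uniqueness hypothesis alone. For a feasible GMP, it also follows from his mass bound alone.

\begin{thm}[Convergence without a mass bound]\label{t:mass}
Under Assumptions \ref{a:ball} and \ref{a:sol}, every relaxation of large order has an optimal solution, and
\[\op^d=\od^d\longrightarrow\op^\star=\od^\star .\]
Every sequence of feasible $z^d$ with $\mL_{z^d}(c)\to\op^\star$ has bounded mass, and its accumulation points lie in $\cS$. In particular, it converges to $\mu^\star$ if $\cS=\{\mu^\star\}$.
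\end{thm}

When $\cS$ has several points, it can happen that no sequence of optimal $z^d$ converges (Proposition \ref{p:osc}). We therefore turn to the central path. In the next two definitions, $X\subset K$ is a nonempty compact semialgebraic set. Until Section \ref{s:disc}, we only apply them with $X=K$.

\begin{dfn}[Barrier and central solutions]
Let $I_j$ be the ideal of polynomials vanishing on $X\cap\{g_j>0\}$, and let $H_{j,d}=\R_{d-d_j}[x]/(I_j\cap\R_{d-d_j}[x])$. Let $\oM_j(z)$ be the matrix, in a fixed basis $e_j$ of $H_{j,d}$, of the quadratic form that assigns to a class the minimum of $\mL_z(g_jp^2)$ over that class. With $s_d=\sum_j\dim H_{j,d}$, put
\[
\Phi_d(z)=\frac1{s_d}\sum_j\log\det\oM_j(z),\qquad
P_z(x)=\frac1{s_d}\sum_jg_j(x)\,e_j(x)^\top\oM_j(z)^{-1}e_j(x)\quad(x\in X).
\]
For $\eta>0$, an \emph{$\eta$-central solution} maximizes $\mL_z(c)+\eta\sum_i\Phi_{i,d}(z_i)$ over the feasible set of the relaxation.
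\end{dfn}

If the $K_i$ have nonempty interior, then $\oM_j=\mM_j$ and $\Phi_d$ is the usual normalized barrier. The Lagrange conditions then say that $(\eta P_{z_i})_i$ is the slack of the corresponding feasible point of the SOS strengthening.

\begin{dfn}[Reference measure]
Let $k=\dim X$. Let $Y\subset\C^n$ be the Zariski closure of $X$, and let $Y_l$ range over its irreducible components of dimension $k$. For a compact set $E$, put
\[V_E(\zeta)=\sup\{e^{-1}\log|p(\zeta)|:\ e\ge1,\ p\in\C[\zeta],\ \deg p\le e,\ |p|\le1\text{ on }E\}.\]
Let $v_l$ be the upper semicontinuous regularization of $V_{X\cap Y_l}$ on $Y_l^{\rm reg}$. Let $\omega_l=(dd^cv_l)^k$ be the equilibrium measure, where $dd^c=\frac i\pi\partial\bar\partial$. For $k=0$, $\omega_l$ is the Dirac mass at $Y_l$. Finally, put
\[
\kappa_l=\#\{j: g_j\not\equiv0\text{ on }Y_l\},\qquad s=\sum_l\kappa_l\deg Y_l,\qquad\omega=\omega_X=\frac1s\sum_l\kappa_l\,\omega_l .
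\]
\end{dfn}

The set $X\cap Y_l$ contains a real $k$-manifold, so it is not pluripolar in $Y_l$. We use the following standard consequences \cite{Sa,Ze,BT}. The function $v_l$ is plurisubharmonic (psh) and equals $\log^+|\zeta|+O(1)$. The measure $\omega_l$ is carried by $X\cap Y_l$, has mass $\deg Y_l$, and charges no proper algebraic subset of $Y_l$. Thus $\omega$ is a probability measure. For an interval, it is the arcsine law. Hilbert's theorem gives $s_d\sim s\,d^k/k!$.

By Lemma \ref{l:freq}, $\omega$ has the same null sets as the Hausdorff measure $\cH^k$ on $X$. The \emph{density} of a measure always means the density of its absolutely continuous part with respect to $\omega$. A measure is \emph{spread} on $X$ if its density is positive almost everywhere and its support is Zariski dense in $X$. The second condition follows from the first if $X$ has nonempty interior. A vector of measures is spread if its components are.

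\begin{dfn}[Centres]
Let $\cC$ be a set of vectors of measures and $\tilde c$ a polynomial vector. A \emph{centre} of $(\cC,\tilde c)$ is a $\mu\in\cC$ whose densities $w_i$ are positive almost everywhere and satisfy
\begin{equation}\label{vi}
\int\tilde c\cdot d(\mu'-\mu)+\sum_i\int\frac{w_i'}{w_i}\,d\omega_{X_i}\le N
\end{equation}
for every $\mu'\in\cC$, where $w'_i$ are the densities of $\mu'$.
\end{dfn}

Since $\log t\le t-1$, a centre maximizes the Burg entropy functional $\int\tilde c\cdot d\mu+\sum_i\int\log w_i\,d\omega_{X_i}$ over $\cC$.

\begin{thm}[Convergence without uniqueness]\label{t:main}
Let Assumptions \ref{a:ball} and \ref{a:sol} hold, and let $\eta_d>0$ tend to $\eta\in[0,\infty)$.
\begin{itemize}
\item If $\eta>0$, put $(\cC,\tilde c)=(\cF,c/\eta)$.
\item If $\eta=0$, assume $\op^d-\op^\star=o(\eta_d)$ and put $(\cC,\tilde c)=(\cS,0)$.
\end{itemize}
Suppose that $\cC$ contains a spread vector. Then $\eta_d$-central solutions $z^d$ exist for large $d$, and any choice of them has the following properties.
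\begin{enumerate}
\item[(i)] The sequence $(z^d)$ has bounded mass, and its accumulation points are centres of $(\cC,\tilde c)$. All centres have the same densities $w_i$ and the same cost. In particular, $\mL_{z^d}(c)$ converges.
\item[(ii)] For each $i$, $\int|w_iP_{z_i^d}-1|\,d\omega_{K_i}\to0$. In particular, $1/P_{z^d_i}\to w_i$ in measure.
\item[(iii)] If the elements of $\cC$ are determined by their densities, or more generally if there is only one centre, then the whole sequence $(z^d)$ converges to the centre.
\end{enumerate}
\end{thm}

\begin{rem}[Contribution w.r.t.\ \cite{T} and \cite{GM}]
Theorem \ref{t:mass} removes the mass hypothesis of \cite[Theorem 4]{T}, and the $S$-fullness and dual attainment hypotheses from the convergence statement of \cite{GM}. Under Tacchi's mass bound, its proof gives attainment and $\op^d=\od^d$ at every order, as in \cite{T}. That proof is a classical recession argument. The main contribution is Theorem \ref{t:main}, with its consequences in Section \ref{s:disc}. To our knowledge, limits along the whole hierarchy had not been identified for a GMP with infinitely many constraints and several solutions.
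\end{rem}

\begin{rem}[Related ideas]
Lasserre \cite{Lpell} linked the barrier to the equilibrium measure, for zero cost and the single constraint $z_0=1$. He identified the limit when the maximizers stabilize and satisfy a Bernstein--Markov condition; compare \cite{BBW}. There $P_z$ is constant. With infinitely many constraints, it is an unknown polynomial of degree $2d$, and this is the difficulty we address. Singular parts in Burg entropy problems are studied in \cite{BL}. For Christoffel functions of a fixed measure, see \cite{Si,KL,BO,Hu}. We borrow from Simon \cite{Si} the idea of pairing an upper bound on the Christoffel function with a total mass count. Here the bound must hold for varying functionals that need not come from measures.
\end{rem}

\section{Proof of Theorems \ref{t:mass} and \ref{t:main}}

\begin{proof}[Proof of Theorem \ref{t:mass}]
We claim that there is $C$ such that every feasible $z$ of large order satisfies
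\begin{equation}\label{coer}
|z|\le C\big(1+(\op^\star-\mL_z(c))_+\big).
\end{equation}
Otherwise there are feasible $z^r$, of order at least $r$, that violate \eqref{coer} with $C=r$. A subsequence of $z^r/|z^r|$ converges to a vector of measures $\nu$ of mass $1$, with $\int\varphi_\alpha\cdot d\nu=0$, $\int\psi_\beta\cdot d\nu\le0$ and $\int c\cdot d\nu\ge0$. Then $\cS+t\nu\subset\cS$ for all $t\ge0$, against Assumption \ref{a:sol}.

By \eqref{coer}, the feasible $z$ of a given large order with $\mL_z(c)\ge\op^\star$ form a compact set, which is nonempty. So the relaxation has a nonempty bounded optimal set. A closed convex program with this property has no duality gap \cite[Theorem 30.4]{R}, hence $\op^d=\od^d$.

Again by \eqref{coer}, a feasible sequence with $\liminf\mL_{z^d}(c)\ge\op^\star$ has bounded mass. Its accumulation points are feasible and have cost at least $\op^\star$, so they lie in $\cS$. For optimal $z^d$, this gives $\op^d\to\op^\star$. Finally, $\op^\star\le\od^\star\le\od^d=\op^d$.
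\end{proof}

The next three lemmas concern one set $X\subset K$. We write $\mL_d=\mL_{z^d}$ and $P_d=P_{z^d}$, and extend $\mL_d$ to complex polynomials by linearity. For such a polynomial, $|p|^2$ denotes the sum of the squares of its real and imaginary parts.

\begin{dfn}[Carried sequences]
A sequence $(z^d)$ of bounded mass, with positive semidefinite localizing matrices, is \emph{carried by $X$} if the following holds. For every polynomial $h>0$ on $X$, there is $D$ such that $\mL_d(hp^2)\ge0$ for all $d$ and all real $p$ of degree at most $d-D$.
\end{dfn}

Putinar's theorem \cite{P} states that polynomials positive on $K$ belong to $\Sigma(g)$. So feasible sequences of bounded mass are carried by $K$. An accumulation point of a sequence carried by $X$ is supported on $X$, since every $h>0$ on $X$ is nonnegative on its support.

The first lemma controls $\mL_d$ almost up to degree $2d$. Its extension step follows an argument of Bost \cite[Appendix A]{Bo}.

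\begin{lem}[Subexponential bound]\label{l:sub}
Let $(z^d)$ be carried by $X$. For every bounded neighbourhood $\Omega\subset\C^n$ of $X$ and every $\eps>0$, there is $C$ such that
\[|\mL_d(f)|\le C\exp(\eps d)\sup_\Omega|f|\qquad\text{whenever }\deg f\le2d-C .\]
\end{lem}

\begin{proof}
Put $\delta=\eps/6$, $e=\deg f$, and $\tilde f(\zeta_0,\zeta)=\zeta_0^ef(\zeta/\zeta_0)$. Let $\tilde X=\{t(1,x):|t|=1,\ x\in X\}\subset\C^{n+1}$, and let $\hat X$ be its polynomial hull. For a small open ball $B$ about $0$, independent of $f$, we have $|\tilde f|\le\exp(\delta e)\sup_\Omega|f|$ on $\tilde X+B$. Applying the definition of the hull to the translates of $\tilde f$, we get the same bound on $\hat X+B$.

Since $\tilde X$ is circled, its hull is defined by homogeneous polynomials. By compactness, there are nonconstant homogeneous $q_1,\dots,q_M$, the first $n+1$ being the coordinates divided by $2$, such that
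\[|q_a|<1\text{ on }\tilde X\text{ for all }a,\qquad\Pi:=\{|q_a|<1\text{ for all }a\}\subset\hat X+B .\]
The map $q$ embeds $\Pi$ as a closed submanifold of the unit polydisc. By Cartan's theorem B, holomorphic functions on $\Pi$ extend to the polydisc. By the open mapping theorem, we can write $\tilde f=F\circ q$ with $|F|\le C\sup_\Pi|\tilde f|$ on the polydisc of radius $\exp(-\delta)$. Expand $F$, keep the terms that are homogeneous of degree $e$, and set $\zeta_0=1$. With $h_a=q_a(1,\cdot)$, Cauchy's estimates give
\[
f=\sum_{\sum_a\mathbf k_a\deg q_a=e}c_{\mathbf k}h^{\mathbf k},\qquad|c_{\mathbf k}|\le C\exp(2\delta e)\sup_\Omega|f| .
\]

We have $1-|h_a|^2>0$ on $X$. So there is $D$ with $\mL_d(|h_ap|^2)\le\mL_d(|p|^2)$ for all $a$ and $\deg p\le d-D$. By induction, $\mL_d(|h^{\mathbf k}|^2)\le z^d_0$ whenever $\sum\mathbf k_a\deg q_a\le d-D$. If $e\le2d-C$ with $C$ large, each $h^{\mathbf k}$ in the expansion of $f$ is a product of two such factors. The Cauchy--Schwarz inequality then gives $|\mL_d(h^{\mathbf k})|\le z_0^d$. The expansion has at most $(e+1)^M=O(\exp(\delta e))$ terms, which proves the lemma.
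\end{proof}

Now let $k\ge1$ and fix a component $Y_l$. Choose a nonconstant real polynomial $G\not\equiv0$ on $Y_l$, with $|G|\le1$ on $X$, such that:
\begin{itemize}
\item $G$ vanishes on the other components and on the singular locus of $Y$;
\item $U_l:=X\setminus\{G=0\}$ is open in $Y\cap\R^n$;
\item every $g_j\not\equiv0$ on $Y_l$ is positive on $U_l$.
\end{itemize}
This is possible because the relative boundary of $X$ in the real regular locus of $Y_l$ has dimension less than $k$. The sets $U_l$ cover $X$ up to a set that is null for both $\omega$ and $\cH^k$.

At $x_0\in U_l$ we use \emph{adapted coordinates}, obtained by a real translation and rotation. In them $x_0=0$, and $Y$ is locally a graph $\zeta''=\Psi(\zeta')$ over $\zeta'\in\C^k$. The map $\Psi$ is holomorphic, real on $\R^k$, and vanishes to second order at $0$. Locally, $X$ is the graph over $\R^k$.

The volume formula in the next lemma is of the type proved in \cite{BT86,BLMR} for convex bodies; see also \cite{Ba}.

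\begin{lem}[Local frequencies]\label{l:freq}
On $U_l$ we have $\omega_l=\rho\,\cH^k$, with $\rho$ continuous and positive. For almost every $x_0\in U_l$, there is a symmetric convex body $B\subset\R^k$ with $\rho(x_0)=k!\,(2\pi)^{-k}\vol B$ and the following property. For each $\eps>0$, in adapted coordinates,
\begin{equation}\label{freq}
V_X(\zeta)\ge(1-\eps)\,|\xi\cdot\im\zeta'|\qquad\text{for all $\xi\in B$ and all $\zeta\in\C^n$ near }0 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: a comparison principle.} Write $v$ for $v_l$ in the chart $\zeta'$, and omit the prime. Comparison with a cube containing $X$ gives $V_X\ge c_0|\im\zeta|$ on bounded subsets of $\C^n$, with $c_0>0$. The functions in the supremum defining $v$ are locally uniformly bounded above and are nonpositive at real points of the chart. The two-constants theorem on half-discs therefore gives
\begin{equation}\label{lin}
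c_0|\im\zeta|\le v(\zeta)\le C|\im\zeta|\qquad\text{on some ball }|\zeta|\le2r .
\end{equation}

Let $u\ge0$ be psh on $Y_l^{\rm reg}$, with $u\le\log^+|\zeta|+O(1)$ and $u=0$ on $U_l$. We claim that $u\le V_X$ on $Y\setminus\{G=0\}$. The function
\[u_\delta=\max\{0,\ (1-\delta)u+\delta\log|G|/\deg G\}\]
vanishes near $\{G=0\}$. It thus extends by zero to a psh function on $Y$ that vanishes on $X$. By \cite[Theorem A]{CGZ}, a psh function on $Y$ bounded by $\log^+|\zeta|+O(1)$ has a psh extension to $\C^n$ bounded by $(1+\delta)\log^+|\zeta|+O(1)$. By the Siciak--Zaharjuta theorem \cite[Theorem 5.1.7]{K}, $V_X$ dominates every psh function on $\C^n$ that is nonpositive on $X$ and bounded by $\log^+|\zeta|+O(1)$. So $u_\delta\le(1+\delta)V_X$, and the claim follows as $\delta\to0$.

Taking $u=v_l$ shows that $v_l=V_X$ on $Y\setminus\{G=0\}$. Hence $v$ is both upper and lower semicontinuous. Applying the claim to $\max(u,v)$, glued with $v_l$, gives the following principle.

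\smallskip
($*$) Let $u$ be continuous on a closed ball of the chart and psh inside. If $u\le0$ at its real points and $u<v$ on its boundary, then $u\le v$ on the ball.
\smallskip

\emph{Step 2: translations.} Let $\theta(\cdot)$ be the modulus of continuity of $v$ on $|\zeta|\le2r$, and put $A=16/(c_0r)$. For small $a\in\C^k\setminus\{0\}$, real $|x|\le r/2$ and $\theta=\theta(|a|)$, consider
\[u(\zeta)=(1-A\theta)\,v(\zeta+a)-8\theta r^{-2}\re(\zeta-x)^2-C|\im a|,\]
where $\zeta^2=\sum\zeta_i^2$. By \eqref{lin}, $u\le0$ at real points. On $|\zeta|=r$ we have $-\re(\zeta-x)^2\le-r^2/4+2r|\im\zeta|$, so
\[u-v\le\theta\big(1-Ac_0|\im\zeta|-2+16r^{-1}|\im\zeta|\big)<0 .\]
Apply ($*$) and then take $x=\re\zeta$. This gives
\begin{equation}\label{trans}
(1-A\theta(|a|))\,v(\zeta+a)\le v(\zeta)+C|\im a|\qquad(|\zeta|\le r/2).
\end{equation}

\emph{Step 3: blow-up.} By \eqref{lin} and \eqref{trans}, the functions $v^t(\zeta)=v(t\zeta)/t$ are locally bounded and equicontinuous as $t\to0$, and their limits do not depend on $\re\zeta$. So along a sequence they converge locally uniformly to a function $W(\im\zeta)$. The limit is psh, so $W$ is convex. It is also even, and $c_0|y|\le W(y)\le C|y|$. Let $B=\partial W(0)$, which contains the ball of radius $c_0$.

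By \eqref{lin} and the Chern--Levine--Nirenberg inequality, $\omega_l$ gives mass $O(t^k)$ to balls of radius $t$. So $\omega_l=\rho\,dx$ on $\R^k$, with $\rho$ locally bounded, and $(dd^cv^t)^k=\rho(tx)\,dx$. On the other hand,
\[(dd^cW(\im\zeta))^k=k!\,(2\pi)^{-k}\,dx\otimes\mathrm{MA}_\R(W),\]
and the real Monge--Amp\`ere measure $\mathrm{MA}_\R(W)$ gives mass $\vol B$ to $0$. The operator $(dd^c)^k$ is continuous under uniform convergence. Hence $\rho(0)=k!\,(2\pi)^{-k}\vol B$ if $0$ is a Lebesgue point of $\rho$.

The same argument applies at nearby Lebesgue points $x$ and $x+a$ of the chart, along a common sequence of scales. By \eqref{trans}, it gives $(1-A\theta(|a|))^k\rho(x+a)\le\rho(x)$. So $\rho$ has a continuous positive version. The Jacobian between $dx$ and $\cH^k$ is continuous and equals $1$ at $0$.

\emph{Step 4: the lower bound.} For $\xi\in B$ and real $|x|\le1/2$, let
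\[u(\zeta)=(1-\eps)\,\xi\cdot\im\zeta-\tfrac12\eps c_0\re(\zeta-x)^2 .\]
Then $u\le0$ at real points, and $u\le W(\im\zeta)-\eps c_0/8$ on $|\zeta|=1$. So ($*$), rescaled, gives $u\le v^t$ on the unit ball for one small $t$ independent of $\xi$ and $x$. Taking $x=\re\zeta$ proves \eqref{freq} on $Y$. Off $Y$, we have $V_X=+\infty$.
\end{proof}

\begin{lem}[Christoffel bound for pseudo-moments]\label{l:chr}
Let $(z^d)$ be carried by $X$, with all $\oM_j(z^d)\succ0$. Suppose that it converges to a measure $\mu$ with density $w$. For every Borel function $h:X\to[0,\infty)$ and every $\delta>0$, there are a set $E$ with $\omega(E)>1-\delta$ and a subsequence along which
\[\limsup\int_E\frac h{P_d}\,d\omega\le\int_Ehw\,d\omega .\]
\end{lem}

\begin{proof}
For $x\in X$ with $g_j(x)>0$, put
\[\Lambda_{j,d}(x)=\min\{\mL_d(g_j|p|^2):\ \deg p\le d-d_j,\ p(x)=1\}=\big(e_j(x)^\top\oM_j(z^d)^{-1}e_j(x)\big)^{-1}.\]
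On $U_l$, the inequality between harmonic and arithmetic means gives
\begin{equation}\label{hm}
\frac1{P_d}\le\frac{s_d}{\kappa_l^2}\sum_{j:\,g_j>0}\frac{\Lambda_{j,d}}{g_j}.
\end{equation}
If $k=0$, this holds at each point of $X$. A Lagrange interpolation polynomial gives $\limsup\Lambda_{j,d}(x)\le g_j(x)\mu(\{x\})$, and the lemma follows.

Let $k\ge1$. Fix $\eps\in(0,1/2)$ and a point $x_0$ as in Lemma \ref{l:freq}, and use adapted coordinates. Then $X\subset\{|x|\le2\}$. Choose $r<1$ so that \eqref{freq} holds for $|\zeta|\le r$. Let $\ell>0$ be small, $\ell'=(1+\eps)\ell$, and $Q'=[-\ell',\ell']^n\subset\{|x|<r/2\}$. Call a quantity \emph{negligible} if it is $O(\exp(-\gamma d))$ for some $\gamma>0$, uniformly in the frequency $\xi$ introduced below.

\emph{Step 1: a cutoff.} Fix a small $\tau\le1/(4n)$. Choose univariate polynomials $b_d$ of degree at most $\tau d$ with three properties: $0\le b_d\le1$ on $[-3,3]$; $b_d\to1$ uniformly on $[-\ell,\ell]$; and $b_d$ is negligible on $[-3,3]\setminus(-\ell',\ell')$. By Hoeffding's inequality, the Bernstein polynomials of the indicator of an intermediate interval will do. Put $\chi_d(\zeta)=\prod_{i\le n}b_d(\zeta_i)$. We claim that
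\begin{equation}\label{cut}
\limsup\mL_d(g_j\chi_d^2)\le\int_{Q'}g_j\,d\mu .
\end{equation}
Take a polynomial $p_0$ with $p_0^2>g_j$ on $X$. Take a univariate polynomial $p_1$ that is positive on $[-3,3]$ and at least $1$ on $[-\ell',\ell']$. For large $d$, $p_1^2-b_d^2\ge0$ on $[-3,3]$. By the Markov--Luk\'acs theorem, it equals $A_0(t)^2+(9-t^2)A_1(t)^2$ with $\deg A_0,\deg A_1\le\tau d$. Since $(z^d)$ is carried by $X$, we can replace the factors one at a time and obtain
\[\mL_d(g_j\chi_d^2)\le\mL_d(p_0^2\chi_d^2)\le\mL_d\Big(p_0^2\prod_ip_1(x_i)^2\Big).\]
Let $d\to\infty$. Then let $p_0^2$ tend to $g_j$ and $p_1$ tend boundedly to the indicator of $[-\ell',\ell']$. This proves \eqref{cut}.

\emph{Step 2: polynomial waves.} For $\xi\in(1-\eps)^3dB$, put $F_\xi(\zeta)=\chi_d(\zeta)\exp(i\xi\cdot\zeta')$. The Bernstein--Walsh inequality on intervals gives $|\chi_d|\le\exp(C\tau d|\im\zeta|)$ for $|\zeta|\le5/2$. It also shows that $\chi_d$, and hence $F_\xi$, is negligible on a complex neighbourhood of each real $x\notin Q'$ with $|x|\le2$.

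Consider the shell $S=\{r/2\le|\zeta|\le r\}$. At its nonreal points, if $\tau$ is small, \eqref{freq} and $V_X\ge c_0|\im\zeta|$ give
\[\frac1d\log|F_\xi|\le C\tau|\im\zeta|+(1-\eps)^3\max_{\xi_0\in B}|\xi_0\cdot\im\zeta'|<(1-\eps)V_X .\]
The middle term is continuous. Near the real points of $S$, $F_\xi$ is negligible. By compactness, there is a function $V$, the maximum of $0$ and finitely many of the functions defining $V_X$, such that $F_\xi\exp(-(1-\eps)dV)$ is negligible on $S$. This $V$ is continuous and psh, vanishes on $X$, and is at most $\log^+|\zeta|+O(1)$.

Let $\vartheta$ be a smooth function that equals $1$ on $|\zeta|\le r/2$ and is supported in $|\zeta|<r$. H\"ormander's theorem \cite[Theorem 4.4.2]{H} gives $R_\xi$ with $\bar\partial R_\xi=F_\xi\bar\partial\vartheta$ and
\[\int_{\C^n}|R_\xi|^2\,\frac{\exp(-2(1-\eps)dV)}{(1+|\zeta|^2)^2}\le\int_S|F_\xi\bar\partial\vartheta|^2\exp(-2(1-\eps)dV).\]
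So $u_\xi=\vartheta F_\xi-R_\xi$ is entire, and it is a polynomial of degree at most $(1-\eps)d+2$. The right side is negligible and $V=0$ on $X$. Hence $R_\xi$ is negligible in $L^2$ on a neighbourhood of $X$.

By the mean value inequality, $u_\xi-F_\xi$ is negligible near each $x\in X$ with $|x|<r/2$. Near the other points of $X$, both $u_\xi$ and $\chi_d$ are negligible. Moreover, $F_\xi(\zeta)\overline{F_\xi(\bar\zeta)}=\chi_d(\zeta)^2$ and $|F_\xi|\le\exp(Cd|\im\zeta|)$. It follows that the polynomial $|u_\xi|^2-\chi_d^2$ is negligible on a fixed complex neighbourhood of $X$. Lemma \ref{l:sub} and \eqref{cut} now give, uniformly in $\xi$,
\begin{equation}\label{wave}
\mL_d(g_j|u_\xi|^2)\le\int_{Q'}g_j\,d\mu+o(1).
\end{equation}

\emph{Step 3: averaging.} Let $\Gamma=(\pi/\ell)\mathbb Z^k\cap(1-\eps)^3dB$. By Lemma \ref{l:freq},
\[\#\Gamma\sim(2\ell)^k(1-\eps)^{3k}\rho(x_0)\,d^k/k!.\]
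For $x'\in Q=[-\ell,\ell]^k$, the point $x=(x',\Psi(x'))$ lies in $X\cap[-\ell,\ell]^n$, since $\ell$ is small. The polynomial $p_x=\sum_{\xi\in\Gamma}\exp(-i\xi\cdot x')\,u_\xi$ satisfies $p_x(x)=(1+o(1))\#\Gamma$, uniformly in $x'$. The exponentials are orthogonal on $Q$, so
\[\int_Q\mL_d(g_j|p_x|^2)\,dx'=(2\ell)^k\sum_{\xi\in\Gamma}\mL_d(g_j|u_\xi|^2).\]
Using $p_x/p_x(x)$ in the definition of $\Lambda_{j,d}$, together with \eqref{wave}, we get
\[\limsup_d\frac{d^k}{k!}\int_Q\Lambda_{j,d}\,dx'\le\frac{1}{(1-\eps)^{3k}\rho(x_0)}\int_{Q'}g_j\,d\mu .\]
Insert this in \eqref{hm}, and recall that $s_d\sim sd^k/k!$ and $\omega=\kappa_l\omega_l/s$ on $U_l$. Let $\ell\to0$ and then $\eps\to0$. Lebesgue's differentiation theorem gives, for almost every $x_0$,
\begin{equation}\label{local}
\limsup_{\ell\to0}\ \limsup_d\ (2\ell)^{-k}\int_Q\frac{dx'}{P_d}\le w(x_0).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{local}, the measures $\omega/P_d$ are locally bounded on a relatively open set $O\subset\bigcup U_l$ of full measure. Along a subsequence they converge vaguely on $O$ to a measure $\nu$. Again by \eqref{local}, the density of $\nu$ is at most $w$. By Lusin's theorem, there is a compact $E\subset O$ with $\omega(E)>1-\delta$, on which $h$ is continuous and the singular part of $\nu$ vanishes. The function $h1_E$ is upper semicontinuous, so $\limsup\int_Eh/P_d\,d\omega\le\int_Eh\,d\nu\le\int_Ehw\,d\omega$.
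\end{proof}

We can now identify the limit from first-order optimality alone. In the next proposition, $\omega_i$ stands for $\omega_{X_i}$ and $P_d=(P_{i,d})_i$.

\begin{prop}[Identification of the limit]\label{p:id}
Let $(z_i^d)$ be carried by $X_i$ for $1\le i\le N$, with all matrices $\oM$ positive definite. Let $\cC$ be a set of vectors of measures on the $X_i$ that contains a spread vector and all accumulation points of $(z^d)$. Suppose that
\begin{equation}\label{first}
\limsup_d\Big(\int(P_d+\tilde c)\cdot d\mu'-\mL_{z^d}(\tilde c)\Big)\le N\qquad\text{for all }\mu'\in\cC .
\end{equation}
Then every accumulation point is a centre of $(\cC,\tilde c)$. All centres have the same densities $w_i$ and the same integral of $\tilde c$, and $w_iP_{i,d}\to1$ in $L^1(\omega_i)$.
\end{prop}

\begin{proof}
Let a subsequence converge to $\mu$, with densities $w_i$, and let $\mu'\in\cC$. For $\eps>0$, put $t_i=1/(w_i+\eps)$. Pointwise, $P_{i,d}\ge2t_i-t_i^2/P_{i,d}$. Apply Lemma \ref{l:chr} with $h=t_i^2w_i'$, for each $i$ in turn. Along a further subsequence,
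\[\liminf\int P_{i,d}\,d\mu_i'\ge\int_{E_i}(2t_i-t_i^2w_i)\,w_i'\,d\omega_i\ge\int_{E_i}t_iw_i'\,d\omega_i .\]
Insert this in \eqref{first}, and let $\delta\to0$ and then $\eps\to0$. The choice of a spread $\mu'$ shows that $w_i>0$ almost everywhere. For general $\mu'$, we obtain \eqref{vi}.

If $\mu$ and $\mu'$ are centres, adding their two inequalities gives $\sum_i\int(w_i'/w_i+w_i/w_i')\,d\omega_i\le2N$. So $w_i=w_i'$. The two inequalities then give $\int\tilde c\cdot d\mu=\int\tilde c\cdot d\mu'$.

Put $T_{i,d}=w_iP_{i,d}$, and suppose that $\sum_i\int|T_{i,d}-1|\,d\omega_i\ge a>0$ along a subsequence. We may assume that it converges to a centre $\mu$. Taking $\mu'=\mu$ in \eqref{first} gives $\limsup\sum_i\int T_{i,d}\,d\omega_i\le N$. Lemma \ref{l:chr} with $h=1/w_i$ gives $\limsup\int_{E_i}T_{i,d}^{-1}\,d\omega_i\le\omega_i(E_i)$ along a further subsequence. Therefore
\[\limsup\sum_i\Big(\int_{E_i}(T_{i,d}+T_{i,d}^{-1}-2)\,d\omega_i+\int_{X_i\setminus E_i}T_{i,d}\,d\omega_i\Big)\le N\delta .\]
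Since $(T-1)^2=T(T+T^{-1}-2)$, the Cauchy--Schwarz inequality yields $a\le N\sqrt\delta+2N\delta$. This is false for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The barrier is finite at the moments of a spread vector, by Zariski density. It is upper semicontinuous: if we fix minimizing representatives of the basis $e_j$ for $z$, their Gram matrix under $z'$ dominates $\oM_j(z')$ and tends to $\oM_j(z)$ as $z'\to z$. The sum of the barriers is at most $C_d+N\log|z|$, whereas \eqref{coer} gives $\mL_z(c)\le\op^\star+1-|z|/C$ when $|z|>C$. So central solutions $z^d$ exist for large $d$.

Let $\mu'\in\cF$. The integral $\int g_jp^2\,d\mu'_i$ depends only on the class of $p$ in $H_{j,d}$. Hence the matrices $\oM$ are affine along the segment from $z^d$ to the moments of $\mu'$. Differentiating the objective at $z^d$ along this segment gives
\begin{equation}\label{kkt}
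\int(\eta_dP_d+c)\cdot d\mu'\le\mL_{z^d}(c)+N\eta_d .
\end{equation}
For $\mu'\in\cS$, this shows that $\mL_{z^d}(c)\ge\op^\star-N\eta_d$. By \eqref{coer}, $(z^d)$ has bounded mass, so its components are carried by the $K_i$. Its accumulation points lie in $\cF$, and they lie in $\cS$ if $\eta=0$.

If $\eta>0$, dividing \eqref{kkt} by $\eta_d$ gives \eqref{first}. If $\eta=0$ and $\mu'\in\cS$, it gives $\int P_d\cdot d\mu'\le N+(\op^d-\op^\star)/\eta_d$, and \eqref{first} follows again. Proposition \ref{p:id} proves (i) and (ii), and (iii) follows from (i).
\end{proof}

\section{Discussing problems with several solutions}\label{s:disc}

We first show that exact optimizers can fail to converge where central solutions do converge. Let $\lambda$ be the arcsine law on $[-1,1]$. We describe this interval by $g=(1,1-x^2)$.

\begin{prop}[Exact optimizers can oscillate]\label{p:osc}
There is a GMP satisfying the ball and mass hypotheses of \cite{T} for which no sequence of optimal $z^d$ converges. For this GMP, the $\eta_d$-central solutions converge to an optimal vector whenever $\eta_d\to0$ and $d\eta_d\to\infty$.
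\end{prop}

\begin{proof}
Let $x_1=\cos(\pi/2)$ and $x_2=\cos(\pi/5)$. For $i=1,2$, describe $K_i=\{x_i\}$ by $(1,-(x-x_i)^2,1-x^2)$, and let $K_3=K_4=[-1,1]$. Maximize the mass of $\mu_1+\mu_2$ subject to the moment equations of
\[\mu_1+\mu_3=t(\delta_{x_1}+\lambda),\qquad\mu_2+\mu_4=(1-t)(\delta_{x_2}+\lambda),\]
where $t$ denotes half the mass of $\mu_1+\mu_3$. Then $\op^\star=1$, and $\cS$ consists of the vectors $(t\delta_{x_1},(1-t)\delta_{x_2},t\lambda,(1-t)\lambda)$ with $0\le t\le1$.

In the relaxation, $z_1$ and $z_2$ are moments of multiples of Dirac masses. In the Chebyshev bases, one sees that $t\lambda-a\delta_{\cos\theta}$ satisfies both matrix inequalities if and only if $aD_d(\theta)\le t$, where
\[D_d(\theta)=\max\Big\{1+2\sum_{r=1}^d\cos^2r\theta,\ 2\sum_{r=1}^d\sin^2r\theta\Big\}=d+\frac12+\Big|\frac{\sin(2d+1)\theta}{2\sin\theta}\Big| .\]
So the relaxation maximizes $1+t/D_d(\pi/2)+(1-t)/D_d(\pi/5)$ over $t\in[0,1]$. We have $D_d(\pi/2)=d+1$. If $d\equiv1\pmod5$, then $D_d(\pi/5)=d+\frac12+\cos\frac\pi5$, which forces $t=1$. If $d\equiv2\pmod5$, then $D_d(\pi/5)=d+\frac12$, which forces $t=0$.

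On the other hand, $\op^d-\op^\star\le1/d$, and the only centre of $(\cS,0)$ is the spread vector with $t=1/2$. Theorem \ref{t:main} applies.
\end{proof}

Optimal measures often lie on a proper algebraic subset of $K$, so they are not spread on $K$. When the hierarchy is exact, we can work on that subset instead. On the relative interior of the optimal face of a relaxation, each $\mM_j(z)$ has a constant kernel. The \emph{analytic centre} of the face maximizes the sum of the log-determinants of the forms induced modulo these kernels. For a strictly complementary semidefinite program, it is the endpoint of the central path; see \cite{HKR}.

\begin{thm}[Analytic centres of optimal faces]\label{t:face}
Let Assumptions \ref{a:ball} and \ref{a:sol} hold, with $N=1$ and only equality constraints. Suppose that some SOS strengthening attains the value $\op^\star$, with slack $h=\sum\sigma_jg_j$, and let $Z=K\cap\{h=0\}\neq\emptyset$. Assume one of the following:
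\begin{enumerate}
\item[(a)] $\Sigma(g)$ is closed under multiplication;
\item[(b)] $\sigma_j+g_j>0$ on $Z$ for every $j$.
\end{enumerate}
If $\cS$ contains a measure spread on $Z$, then the analytic centres $z^d$ of the optimal faces satisfy (i)--(iii) of Theorem \ref{t:main}, with $Z$ in place of $K$ and $(\cC,\tilde c)=(\cS,0)$.

For a POP, $Z$ is the set of minimizers, such a measure always exists, and the whole sequence $(z^d)$ converges to $\omega_Z$.
\end{thm}

\begin{proof}
Let $\cJ$ be the ideal generated by the $g_jq$, where $q^2$ runs over the squares in $\sigma_j$. Its zeros in $K$ form the set $Z$. Let $z$ be optimal at a large order $d$. Then $\op^d=\op^\star$ and $\mL_z(h)=0$, so each $q$ lies in the kernel of $\mM_j(z)$. If $p$ lies in this kernel and $\deg p\le d-d_j-2$, then so does $x_ip$, because $\mL_z(g_jp\cdot x_i^2p)=0$. Hence $\mL_z(g_jqp)=0$ for $\deg p\le2d-C$.

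It follows that for each $u\in\Sigma(g)+\cJ$ there is $D$ with $\mL_z(up^2)\ge0$ for $\deg p\le d-D$. By Putinar's theorem, this applies to all $u>0$ on $Z$. So optimal sequences are carried by $Z$.

Next we claim that each polynomial $u$ vanishing on $Z$ satisfies $-u^{2r}\in\Sigma(g)+\cJ$ for some $r$. Under (a), this is the Krivine--Stengle Positivstellensatz \cite[Theorem 2.2.1]{M}. Under (b), let $X'$ be the real zero set of $\cJ$. Near a point of $Z$, each $g_j$ is positive or vanishes on $X'$. So $Z$ is compact and open in $X'$. Take a polynomial that is positive on $Z$ and negative on $(X'\setminus Z)\cap\{|x|\le3\}$, and subtract a high power of $|x|^2/4$. This gives $u_0>0$ on $Z$ with $X'\cap\{u_0\ge0\}=Z$. The Positivstellensatz gives $-u^{2r}\in\sigma+\sigma'u_0+\cJ$ with $\sigma,\sigma'$ SOS. Since $u_0\in\Sigma(g)+\cJ$, the claim follows.

Thus $\mL_z(u^{2r})=0$ for large $d$, and $\mL_z(u^2)=0$ by repeated use of the Cauchy--Schwarz inequality. Let $u$ run over a Gr\"obner basis of the ideal of $Z$, for a graded order. The ball constraint gives $\mL_z((x^{\mathbf k}u)^2)=0$ whenever $\deg(x^{\mathbf k}u)\le d$. Hence $\mL_z(x^{\mathbf k}u)=0$ whenever this degree is at most $2d$. So $\mL_z$ annihilates all polynomials of degree at most $2d$ that vanish on $Z$.

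The kernel of $\mM_j(z)$ therefore contains $I_j\cap\R_{d-d_j}[x]$, where $I_j$ is formed with $X=Z$. Equality holds for a spread optimal measure, and hence on the relative interior of the face. So the analytic centre maximizes the barrier $\Phi_d$ of $Z$ over the face. As in \eqref{kkt}, $\int P_d\,d\mu'\le1$ for all $\mu'\in\cS$, and Proposition \ref{p:id} applies.

For a POP, take $\mu'=\omega_Z$ in \eqref{vi}. This gives $\int w^{-1}d\omega_Z\le1$, while $\int w\,d\omega_Z\le1$. So $w=1$, and the only centre is $\omega_Z$.
\end{proof}

In the limit, components of $Z$ of lower dimension receive no mass. If $Z$ is finite, the weight of a minimizer is proportional to the number of inactive $g_j$ there, including $g_1=1$. The next result needs neither exactness nor nondegeneracy.

\begin{cor}[Polynomial optimization without exactness]\label{c:pop}
Consider a POP under Assumption \ref{a:ball}. Suppose that all $g_j$ are positive at the minimizers and that $\int_K(f-f^\star)^{-1}dx=\infty$. The latter is automatic if $n\le2$. For each $\eta>0$, the $\eta$-central solutions converge to
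\begin{equation}\label{mueta}
\mu^\eta=\frac{\eta\,\omega_K}{f-f^\star+\delta},\qquad\text{where $\delta>0$ is such that the mass is }1 .
\end{equation}
Moreover, there are an optimal measure $\mu^0$ and numbers $\underline\eta_d\to0$ such that the $\eta_d$-central solutions converge to $\mu^0$ whenever $\underline\eta_d\le\eta_d\to0$.
\end{cor}

\begin{proof}
By Lemma \ref{l:freq}, with $G$ a multiple of $\prod g_j$, the measure $\omega_K$ has a continuous positive Lebesgue density near the minimizers. So $\delta$ exists, and it tends to $0$ with $\eta$. For a probability measure $\mu'$, the left side of \eqref{vi} at $\mu^\eta$ equals $1-\eta^{-1}\int(f-f^\star+\delta)\,d\mu'_{\rm sing}\le1$. Thus $\mu^\eta$ is a centre. It is the only one, because its density already accounts for all the mass. Theorem \ref{t:main} gives convergence, uniformly for $\eta$ in compact subsets of $(0,\infty)$.

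For a polynomial $p$, the function $\delta\mapsto\int_Kp\,(f-f^\star+\delta)^{-1}dx$ is definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{CLR}. Its ratio to the same integral with $p=1$ is bounded and definable, so it has a limit as $\delta\to0$. The normalized measures $(f-f^\star+\delta)^{-1}dx$ therefore converge to a measure on the minimizers. By continuity of the density of $\omega_K$, the $\mu^\eta$ also converge to such a measure $\mu^0$. A diagonal argument gives $\underline\eta_d$.
\end{proof}

\begin{ex}[The problem of {\cite[Section 4]{T}}]
Minimize $x(1-x)$ on $[0,1]$, with $g=(1,x(1-x),1-x^2)$. Condition (a) holds by the Markov--Luk\'acs theorem, so the analytic centres converge to $\frac23\delta_0+\frac13\delta_1$. The proof of \eqref{mueta} also applies, with $\omega_K$ the arcsine law. By symmetry, central solutions with slowly vanishing $\eta_d$ converge to $\frac12\delta_0+\frac12\delta_1$. The solver outputs tabulated in \cite{T} match neither limit. Our results concern the feasible central path, and we make no claim about a particular solver.
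\end{ex}

Finally, we show that the two restrictions in Theorem \ref{t:main} are needed.

\begin{prop}[Sharpness]
Under the hypotheses of Theorem \ref{t:main}, accumulation points can have different singular parts. If no feasible measure is spread, they can have different densities, even when all relaxations are strictly feasible.
\end{prop}

\begin{proof}
Take $K=[-1,1]$, $c=0$ and $\eta_d=1$. Impose the moment equations of $\mu=\nu_0+t\nu_++(1-t)\nu_-$, where $\nu_+$ and $\nu_-$ are nonzero measures on $(0,1)$ and $(-1,0)$. The parameter $t$ is an affine function of the first moment. The barrier is a strictly concave function $\Phi_d(t)$, with maximizer $t_d$. A strict inequality between two values of one $\Phi_d$ persists when a measure of small mass is added to $\nu_\pm$. In both constructions below, the added masses decrease fast enough to preserve all the inequalities obtained earlier. The feasible measures correspond to $t\in[0,1]$.

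First let $\nu_0=\lambda$, and let $\nu_\pm$ consist of $n_\pm$ atoms. The two Chebyshev kernel matrices at these atoms, divided by $d$, tend to positive diagonal matrices. By the matrix determinant lemma, $s_d\Phi_d(t)$ converges on $(0,1)$, up to additive constants, to $2n_+\log t+2n_-\log(1-t)$. If $n_+\ge2n_-$, then $\Phi_d(2/3)>\Phi_d(3/5)$ for large $d$, so $t_d>3/5$. Symmetrically, $n_-\ge2n_+$ leads to $t_d<2/5$. Add batches of light atoms alternately to $\nu_+$ and $\nu_-$. In the limiting problem, all feasible measures are spread and $t_d$ oscillates.

Now let $\nu_0=0$ and $\nu_+=\lambda|_{(0,1)}$, and let $\nu_-$ consist of $n_-$ atoms. The matrices of $\nu_-$ have rank at most $n_-$, so
\[s_d\big(\Phi_d(4/5)-\Phi_d(3/4)\big)\ge s_d\log\tfrac{16}{15}-2n_-\log\tfrac43>0\]
for large $d$. Then $t_d>3/4$. After adding a small multiple of $\lambda|_{(-1,0)}$ to $\nu_-$, Theorem \ref{t:main} gives $t_d\to1/2$. So $\Phi_d(3/5)>\Phi_d(2/3)$ at some larger order $d$, which forces $t_d<2/3$. Replace the added measure by a Gauss quadrature with the same moments up to degree $2d$, and repeat. In the limiting problem, the absolutely continuous part $t_d\nu_+$ oscillates.
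\end{proof}

\section{Conclusion}

A nonempty bounded set of solutions is enough for convergence of the values and for strong duality at large orders. If this set is a point, the optimal pseudo-moments converge. If it is not, they may have no convergent selection. Central solutions then still have a limiting cost, density and dual slack, provided that a spread feasible measure exists, and our examples show that no general statement can include the singular part. For polynomial optimization, Theorem \ref{t:face} and Corollary \ref{c:pop} give convergence of all pseudo-moments to one optimal measure. We have not determined whether the singular part always converges when there are finitely many constraints, and our proofs give no rate.

\end{document}
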